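# Modular Learning With Arbitrarily Many Modules via a Pairwise Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Yu, and Príncipe showed that a classifier can be trained as two modules, with no backpropagation between them, when the first module can collapse the classes on its own. They left the case of more modules open. We give a single objective, computed from the kernel matrix and same/different labels, under which greedy training succeeds with arbitrarily many weak modules. It is an alignment term plus a logarithmic barrier on the distances between classes. On every dataset without contradictory labels, and for any number of classes, the features converge geometrically to the collapsed simplex, even if each module is a single ReLU neuron. For two classes or balanced classes, this is the end-to-end optimum. With thin modules, the depth used matches the worst-case depth of finite-precision end-to-end networks up to logarithmic factors. With wide modules, it is within a constant factor of the end-to-end depth on every dataset, plus a term logarithmic in the accuracy, and we obtain a test error bound for arbitrary label distributions. Without the barrier, one exactly optimized module can make nearly half of the examples impossible to classify.

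## I. Introduction

Can a deep network be trained one small module at a time and still be as good as one trained end-to-end? Duan, Yu, and Príncipe [1] gave a positive answer for two modules. Their input module optimizes a *proxy objective* that involves only kernel values and same/different labels. If this module sends the two classes to antipodal points, then adding a linear output module yields a global minimizer of the end-to-end objective.

That guarantee asks the first module to solve the whole classification problem. It is silent when a network is cut into many pieces, none of which can come close to the optimum of the proxy. Optimality proofs for this case were left as future work in [1], and the survey [2] lists their absence as a main limitation of the approach.

There is a real obstacle. A greedy module may improve its own score by merging examples that later modules would have to tell apart. Wang et al. [4] called this *information collapse* and proposed it as the reason accuracy drops when networks are cut finely. Existing guarantees for greedy training typically assume that each layer makes progress, let later layers read the input, let layers grow with the data, or restrict the data distribution (Sec. VI).

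We show that a change of proxy is enough. Our proxy is the same at every depth. It sees only the output of the current module and has no trainable parameters. The modules need not be invertible, and any approximate minimizer may be chosen at each step. Our contributions are the following.

- Greedy training reaches the collapsed optimum on every consistent dataset, even with one neuron per module and a width independent of the sample size $n$. At logarithmic width, $\tilde O(n/k)$ modules of $k$ neurons suffice. Finite-precision end-to-end networks need $\tilde\Omega(n/k)$ on most labelings. (Sec. IV)
- With wide modules, $O(T^\star+\log(2/\varepsilon))$ modules reach accuracy $\varepsilon$ whenever $T^\star$ end-to-end modules separate the classes by a constant distance. This extends to noisy labels and to test error. (Sec. IV)
- Alignment alone can destroy almost all label information. Moreover, every proxy that succeeds under inexact optimization must have at least a logarithmic singularity. (Sec. V)

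## II. Notations and Background

### A. Notations

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and let $\Phi(p)=p/\|p\|$. We call $d$ the width. There are $n$ examples with labels $y_i\in\{1,\dots,C\}$, and at least two labels occur. A *configuration* is a list $Z=(z_1,\dots,z_n)\in\mathbb S^n$, with kernel matrix $K_{ij}=\langle z_i,z_j\rangle$. The inputs form the configuration $Z_0$. Raw inputs can be placed injectively on a sphere by appending a constant coordinate, normalizing, and padding with zeros.

Let $\mathcal N$ be the set of unordered pairs with different labels, and put
$$r_{ij}=\|z_i-z_j\|=\sqrt{2-2K_{ij}},\qquad \delta(Z)=\min_{\{i,j\}\in\mathcal N}r_{ij}.$$
The data are *consistent* if $\delta(Z_0)>0$.

### B. Modules

A module is a map from $\mathbb S$ to $\mathbb S$. Let $\mathcal L$ be the set of all 2-Lipschitz modules. Our basic module is a residual block followed by normalization:
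$$M(z)=\Phi\Big(z+\sum_g u_g\,\max_{l\in g}\operatorname{ReLU}(\langle w_l,z\rangle+b_l)\Big).\tag{1}$$
It has at most $k$ ReLU units, partitioned into max-pooling groups $g$. Let $\mathcal R_k$ be the set of such maps that belong to $\mathcal L$. A module in $\mathcal R_1$ is a single neuron, $\Phi(z+u\operatorname{ReLU}(\langle w,z\rangle+b))$.

### C. Alignment as a Distance

A *simplex* is a list of unit vectors $v_1,\dots,v_C$ with pairwise inner products $-1/(C-1)$. Its vertices are more than $\sqrt2$ apart. The ideal kernel matrix $K^\star$ has entry $1$ for equal labels and $-1/(C-1)$ otherwise. For $d\ge C-1$, define
$$D(Z)=\min_{\text{simplex}}\frac1n\sum_i\|z_i-v_{y_i}\|^2=2-\frac2n\operatorname{tr}\big((K^{\star})^{1/2}K(K^{\star})^{1/2}\big)^{1/2}.$$
The equality is the solution of the orthogonal Procrustes problem, and the trace is the Bures similarity of the two kernel matrices [16]. We have $0\le D\le2$. For two classes with labels $\pm1$, the trace equals $\sqrt{y^\top Ky}$, the square root of the unnormalized kernel alignment. In that case $D=0$ is the optimality condition of [1].

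## III. A Proxy Objective With a Barrier

For $s\ge1$, define a soft minimum of the distances between classes:
$$\rho(Z)=\Big(\frac1{|\mathcal N|}\sum_{\{i,j\}\in\mathcal N}r_{ij}^{-s}\Big)^{-1/s},\qquad \delta(Z)\le\rho(Z)\le\min\{2,\,n^{2/s}\delta(Z)\}.$$
Every module is trained to minimize
$$\Psi(Z)=\log D(Z)-\lambda\log\rho(Z),\tag{2}$$
where $\lambda>0$ is a small constant. This is a function of $K$ and $K^\star$ alone. It equals $+\infty$ when two examples of different classes coincide.

The barrier clearly forbids merging. The difficulty is that it could also block progress: an example may be surrounded by other classes, and a module must move nearby examples together.

The following scaling explains why blocking does not occur. Suppose the closest classes are at distance $r$. A step of length $t$ toward the simplex gains about $t$ in the first term of (2) and costs at most about $\lambda t/r$ in the second, so it helps when $r\gg\lambda$. A step in a *random* direction costs only about $t^2$ in the first term. It gains about $\lambda t^2/r^2$ in the second, because $r^{-s}$ is superharmonic when the dimension is large compared with $s$. So it helps when $r\ll\sqrt\lambda$. For small $\lambda$, the two ranges cover every $r$.

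## IV. Provably Optimal Learning With Many Modules

### A. Set-Up

Fix a class $\mathcal M$ of modules, an accuracy $\varepsilon\in(0,1]$, and a tolerance $\tau>0$. A *$\tau$-greedy run* appends modules $M_l\in\mathcal M$ one at a time and freezes them, producing $Z_l=M_l(Z_{l-1})$. It stops as soon as $D(Z_l)\le\varepsilon$. Every module that does not stop the run satisfies
$$\Psi(Z_l)\le\inf_{M\in\mathcal M}\Psi(M(Z_{l-1}))+\tau.$$

Below, $A_0$ is a large absolute constant, $\lambda_0<1$ is a small absolute constant, and $\lambda\in(0,\lambda_0]$ is fixed. The positive constants $c$ and $A$, and those hidden in $O(\cdot)$, depend on $\lambda$ only. We assume throughout this section that
$$d\ge\max\{A_0s,\;C-1\}.$$

### B. Main Results

All proofs are in the Appendix.

**Theorem 1 (thin modules).** *Let $1\le k\le n$, let $\mathcal M$ be any class containing $\mathcal R_k$, and put*
$$\Delta=\frac{c\,k}{s^2\,n^{1+4/s}}.$$
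*On every dataset with $\delta(Z_0)\ge\delta>0$, every $\Delta$-greedy run stops after at most*
$$1+\frac1\Delta\log\frac4{\delta\varepsilon}$$
*modules.*

**Remark.** With $s=1$, the required width does not depend on $n$ and the depth is polynomial. With $s=\lceil\log n\rceil$, the depth is $O\big(\frac nk\log^2n\,\log\frac4{\delta\varepsilon}\big)$. The class $\mathcal M$ may contain arbitrary further maps, including ones that discard information.

When the modules are wide enough, the dependence on $n$ disappears.

**Theorem 2 (wide modules).** *Let $s\ge A_0\log n$ and $\mathcal R_k\subseteq\mathcal M\subseteq\mathcal L$. Suppose $\delta(Z_0)\ge\delta>0$ and the inputs can be covered by $k$ sets of diameter at most $(\delta\varepsilon/4)^A$, as is always true for $k=n$. Then every $c$-greedy run stops after at most $1+c^{-1}\log\frac4{\delta\varepsilon}$ modules.*

### C. Comparison With End-to-End Training

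*1) The training objective.* Once the run has stopped, a linear output module nearly matches every end-to-end network with normalized features, whatever its depth.

**Corollary 3.** *Let $D(Z)\le\varepsilon$. Consider any other configuration with any affine output module, and let $W$ be the weights of that module.*

*(a) Let $C=2$, with a scalar score and $G$-Lipschitz losses $\ell_+$ nonincreasing and $\ell_-$ nondecreasing, as in [1]. Some output module on $Z$ with the same weight norm has average loss larger by at most $G\|W\|\varepsilon/2$.*

*(b) For $C$ classes of equal size and the cross-entropy loss, the same holds with excess at most $2\|W\|_F\sqrt{\varepsilon/C}$.*

*(c) Let $\varepsilon\le1/(9n)$. The output module whose weight vectors are the features of one arbitrary example per class makes no training error.*

Since the norms agree, (a) and (b) remain true with any regularizer that depends on the weight norm.

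*2) Depth with thin modules.* Let $\mathcal R_{k,B}$ be the class of all modules (1) whose parameters are $B$-bit fixed-point numbers.

**Proposition 4.** *(a) For $B\ge A\log\frac{2nd}{\delta\varepsilon}$, Theorem 1 holds with $\mathcal R_{k,B}$ in place of $\mathcal R_k$ and twice the number of modules.*

*(b) Fix $n$ inputs, and suppose $k\le n$, $B\ge\log_2n$, and $(d+1)\log_2(n+1)\le n/4$. For all but a $2^{-n/2}$ fraction of binary labelings, every network with modules in $\mathcal R_{k,B}$, an affine output module, and no training error has more than $n/(8k(d+1)B)$ modules.*

For example, take $d=\Theta(\log n)$, inputs at pairwise distance at least $1$, and $B=\Theta(\log n)$. Modular training fits every binary labeling with $O(n\log^3n/k)$ modules. Any training method needs $\Omega(n/(k\log^2n))$ for most labelings. We bound the precision because ReLU networks with long weights can memorize using $\tilde O(\sqrt n)$ parameters [19].

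*3) Depth and test error with wide modules.* If $T^\star$ modules from $\mathcal L$ move different classes at least $\gamma$ apart, then $\delta(Z_0)\ge\gamma2^{-T^\star}$. Theorem 2 therefore gives depth $O(T^\star+\log\frac2{\gamma\varepsilon})$ on every dataset, for $\gamma\le1$.

This comparison survives label noise. Consider any distribution on $\mathbb S\times\{1,\dots,C\}$, a depth $T^\star$, and a margin $\gamma\in(0,1]$. Let $R^\star$ be the infimum of the probability that the correct score fails to exceed every other score by $\gamma$. The infimum is over networks of $T^\star$ modules from $\mathcal L$, followed by an affine output module whose weight vectors have norm at most $1$.

**Corollary 5.** *Put $\delta=\gamma2^{-T^\star}$, and suppose the support of the inputs is partitioned into $m$ measurable sets of diameter at most $(\delta\varepsilon/4)^A$. Draw $n$ independent examples. Discard as few as possible so that different classes are at least $\delta$ apart. Train as in Theorem 2 with $k\ge m$, and predict the nearest vertex of a simplex attaining $D$. Then the network has $O(T^\star+\log\frac2{\gamma\varepsilon})$ modules, and*
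$$\mathbb E[\text{test error}]\le R^\star+4\varepsilon+\tfrac12\sqrt{Cm/n}.$$

If only one class remains, we predict that class. The discarding step is the vertex cover step of Gottlieb, Kontorovich, and Krauthgamer [18]. It takes polynomial time for two classes.

### D. An Efficient Algorithm

The proofs use only that each module lowers $\Psi$ by $\Delta$, or by $c$ in Theorem 2. They also construct such a module. Its units are centered at training examples, and its output vectors are either simplex vertices or random directions. It is computed from the pairwise distances and one singular value decomposition. In the random case, $O(1/\Delta)$ draws suffice in expectation (Appendix 5). The depth bounds of Theorems 1 and 2 can therefore be attained in expected polynomial time, with no optimization oracle.

## V. Why the Barrier Is Needed

With $\lambda=0$ and two classes, minimizing (2) is the same as maximizing the unnormalized kernel alignment $y^\top Ky$. Information collapse can then be nearly total.

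**Theorem 6.** *For every $d\ge2$ and arbitrarily large $n$, there is a binary dataset with $\delta(Z_0)\ge1/(40n)$ and the following property. Every $M\in\mathcal L$ that minimizes $D(M(Z_0))$ merges $n/2-4$ disjoint pairs of examples with opposite labels. Hence every network that begins with $M$ makes at least $n/2-4$ training errors.*

On the same data, at the width of Theorem 2, the proxy (2) reaches zero training error with $O(\log n)$ modules from $\mathcal L$.

The logarithmic growth of the barrier is also the slowest possible.

**Proposition 7.** *Fix the labels, $\varepsilon\le1/(4n)$, $\tau>0$, and a class $\mathcal M\subseteq\mathcal L$ containing the identity. Let $P$ be any proxy to be minimized, with $P\ge P_0>-\infty$ on $\{D>\varepsilon\}$. If $\delta(Z_0)<1/8$ and every $\tau$-greedy run for $P$ from $Z_0$ stops, then*
$$P(Z_0)\ge P_0+\tau\log_2\frac1{8\,\delta(Z_0)}.$$

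Thus no bounded proxy, and in particular none of those in [1], succeeds on all consistent datasets at a fixed positive tolerance. The proposition does not decide whether some bounded proxy succeeds under exact optimization.

## VI. Related Work

### A. Guarantees for Greedy Training

The closest works are [1] and its predecessor [3], which treats several layers under stronger assumptions on the kernel. Wu et al. [8] drive a kernel dependence objective toward its optimum with a sequence of infinitely wide Gaussian kernel layers. Belilovsky et al. [5] study layer-by-layer improvement with auxiliary classifiers. Boosting analyses of residual networks [6], [7] obtain small error under a weak learning condition at each layer. In our setting, progress at each layer is proved.

The tiling algorithm of Mézard and Nadal [9] always converges. It enlarges each layer until no two classes share a representation, and our barrier is a quantitative form of that requirement for layers of fixed size. Other results establish layer-wise learning for hierarchical data models [10], [11]. They show statistical benefits of depth that our worst-case results do not address.

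### B. Information Collapse

Wang et al. [4] counter collapse with a decoder that reconstructs the input. Karkar et al. [12] penalize the displacement made by each module. A recent empirical study [13] reports that repeating one local objective leaves later blocks little to learn. Theorem 1 shows that, on the training set, this is not inherent in repeating an objective.

### C. Sources of the Techniques

Residual networks with one neuron per layer are known to interpolate any consistent dataset by explicit construction [14]. Our result concerns *every* approximately greedy sequence of modules, and it gives a rate.

The form of (2), a distance to a goal divided by a small power of an obstacle function, is that of the navigation functions of Koditschek and Rimon [15]. Their unwanted critical points are likewise saddles. We need a quantitative version, with $\lambda$ independent of $n$ and $\delta$, in which the descent steps are Lipschitz neurons. Instability through superharmonicity is the idea behind Earnshaw's theorem. The optimality of the simplex used in Corollary 3(b) is known; see [17].

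## VII. Conclusions

A pairwise barrier makes modular learning provably optimal for any number of modules, at nearly the depth of end-to-end training. Our proxy differs from those of [1] and is evaluated on the full training set. The constants in our proofs are far from practical, and we do not analyze stochastic gradient descent within a module. For thin modules, our comparison is worst-case and concerns the training set. Minibatch versions, and test error bounds for thin modules, remain open.

## Appendix

### 1. Three Lemmas

For nonzero $p,p'$, expanding the squares gives
$$\|\Phi(p)-\Phi(p')\|^2=\frac{\|p-p'\|^2-(\|p\|-\|p'\|)^2}{\|p\|\,\|p'\|}.\tag{3}$$

**Lemma A.1.** *Let $z,v\in\mathbb S$ with $\langle z,v\rangle\ge-3/4$, let $0\le t\le1/100$, and put $z'=\Phi(z+tv)$. Then $\|z'-v\|^2\le(1-t/10)\|z-v\|^2$ and $\|z'-z\|\le3t$.*

*Proof.* Put $\theta=t/(1+t)\in[t/2,t]$ and $p=z+\theta(v-z)$. Then $z'=\Phi(p)$ and $\|p\|\ge\langle p,z\rangle\ge1-1.75\theta$. By (3),
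$$\|z'-v\|^2\le\frac{(1-\theta)^2}{1-1.75\theta}\|z-v\|^2\le(1-\theta/5)\|z-v\|^2,$$
and $\|z'-z\|\le2\theta/\sqrt{1-1.75\theta}\le3t$. ∎

**Lemma A.2.** *Let $d\ge5$, $z\in\mathbb S$, $0\le t\le1/4$, and let $\xi$ be uniform on $\mathbb S$. Then $\|\Phi(z+t\xi)-z\|^2\le2t^2$, and $\mathbb E\,\Phi(z+t\xi)=(1-\mu)z$ with $t^2/4\le\mu\le t^2$.*

*Proof.* The first claim follows from (3). By symmetry the mean is $(1-\mu)z$ with $\mu=\mathbb E(1-\cos\omega)$, where $\omega$ is the angle between $z$ and $z+t\xi$. The first claim gives $\mu\le t^2$. Also,
$$1-\cos\omega\ge\tfrac12\sin^2\omega\ge\frac{t^2(1-\langle\xi,z\rangle^2)}{2(1+t)^2},$$
and $\mathbb E\langle\xi,z\rangle^2=1/d\le1/5$. Hence $\mu\ge t^2/4$. ∎

**Lemma A.3.** *There are absolute constants $\kappa_0>0$ and $A_0$ with the following property. Let $s\ge1$ and $d\ge A_0s$. Let $z,z'\in\mathbb S$ be at distance $r>0$, let $0\le t,t'\le\kappa_0r$, and let $\xi,\xi'$ be independent and uniform on $\mathbb S$. Then $R=\|\Phi(z+t\xi)-\Phi(z'+t'\xi')\|$ satisfies*
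$$\mathbb E\,(r/R)^s\le\exp\Big(\frac s4\,(t^2+t'^2)(1-r^{-2})\Big).$$

*Proof.* Take $\kappa_0\le1/8$. The implied constants below are absolute and do not depend on $\kappa_0$. Put $\sigma^2=t^2+t'^2$ and $\eta=\sigma/r$, so that $\eta\le2\kappa_0$ and $\sigma\le2\eta$. With $u=(z-z')/r$, define
$$\alpha=\langle\xi,z\rangle,\quad\alpha'=\langle\xi',z'\rangle,\quad\beta=\langle\xi,u\rangle,\quad\beta'=\langle\xi',u\rangle,\quad\zeta=\langle\xi,\xi'\rangle.$$
Let $Q\le5$ be the sum of the squares of these five numbers.

Put $p=z+t\xi$ and $p'=z'+t'\xi'$. By (3), $R^2\|p\|\|p'\|/r^2=1+x$, where
$$x=\frac{2(t\beta-t'\beta')}r+\eta^2-\frac{2tt'\zeta}{r^2}-\frac{(\|p\|-\|p'\|)^2}{r^2}.$$
Since $\|p\|^2=1+2t\alpha+t^2$ and $\|p\|+\|p'\|\ge1$, we have $\big|\|p\|-\|p'\|\big|\le2\sigma\sqrt Q+\sigma^2$. The last term of $x$ is therefore $O(\eta^2Q+\eta^4)$. Next,
$$|2tt'\zeta|/r^2\le\eta^2|\zeta|\le\eta^2(1/8+2\zeta^2).$$
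Finally, $|x|=O(\eta\sqrt Q+\eta^2)$. For small $\kappa_0$ this is at most $1/2$, so $\log(1+x)\ge x-x^2$, and $x^2=O(\eta^2Q+\eta^4)$.

We also have $\log(\|p\|\|p'\|)\le t\alpha+t'\alpha'+\sigma^2/2$. Choose $\kappa_0$ so that the $O(\eta^4)$ terms total at most $\eta^2/8$. Then, for an absolute constant $A_1$,
$$2\log(R/r)\ge X+\tfrac34\eta^2-\tfrac12\sigma^2-A_1\eta^2Q,$$
where $X=2(t\beta-t'\beta')/r-t\alpha-t'\alpha'$. Note that $X=\langle\xi,f\rangle+\langle\xi',f'\rangle$ for fixed vectors with $\|f\|^2+\|f'\|^2\le16\eta^2$.

A coordinate of $\xi$ is symmetric, and its even moments are at most those of a centered Gaussian of variance $1/d$. Each of the five variables in $Q$ is distributed as such a coordinate. With Hölder's inequality for the second bound, we get, for large $A_0$,
$$\mathbb E\,e^{-sX}\le e^{8s^2\eta^2/d},\qquad\mathbb E\,e^{A_1s\eta^2Q}\le(1-10A_1s\eta^2/d)^{-1/2}\le e^{10A_1s\eta^2/d}.$$
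By the Cauchy–Schwarz inequality,
$$\mathbb E\,(r/R)^s\le\exp\Big(\frac{s\sigma^2}4-\frac{3s\eta^2}8+s\eta^2\,\frac{4s+5A_1}d\Big).$$
The last fraction is at most $1/8$ for large $A_0$. ∎

### 2. Two Moves

Fix a configuration $Z$ with $D(Z)>0$ and $\delta(Z)>0$, and a simplex attaining $D(Z)$. Put
$$e_i=\|z_i-v_{y_i}\|,\qquad S=\sum_ie_i^2,\qquad\pi_{ij}=\frac{r_{ij}^{-s}}{\sum_{\mathcal N}r^{-s}}\quad(\{i,j\}\in\mathcal N).$$
For a new configuration $Z'$, let $R_{ij}$ be its pairwise distances and $e'_i$ its distances to the *same* simplex. Since $\log x\le x-1$,
$$\Psi(Z')-\Psi(Z)\le U:=\frac1S\sum_j(e_j'^2-e_j^2)+\frac\lambda s\log\sum_{\mathcal N}\pi_{ij}\Big(\frac{r_{ij}}{R_{ij}}\Big)^s.\tag{4}$$

Define the *far* and the *opposite* examples by
$$\mathcal F=\{i:e_i\ge\tfrac12\},\qquad\mathcal O=\{i:\langle z_i,v_{y_i}\rangle\le-\tfrac12\}.$$
Then $|\mathcal F|\le4S$. Every pair in $\mathcal N$ with $r_{ij}\le2/5$ meets $\mathcal F$, because $\sqrt2-1>2/5$. Call $\mathcal O$ *heavy* if $\sum_{i\in\mathcal O}e_i^2\ge S/2$. In that case $|\mathcal O|\ge S/8$.

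Let $0<h\le\delta(Z)/20\le1/10$ and $0<t\le h/20$. Given a set $\mathcal C$ of examples, called centers, with radii $0<h_i\le h$, put
$$a_y(z)=\max_{i\in\mathcal C,\;y_i=y}\big(1-\|z-z_i\|^2/h_i^2\big)_+,$$
where an empty maximum is $0$. On $\mathbb S$ each term is a ReLU unit, since $\|z-z_i\|^2=2-2\langle z_i,z\rangle$. Call its support the *cap* of $i$. Caps of different classes are disjoint, and the cap of $i$ contains only examples of class $y_i$. Write $t_j=t\,a_{y_j}(z_j)$. We use two modules.

- A **shake** is $z\mapsto\Phi(z+t\sum_ya_y(z)\xi_y)$, with independent uniform $\xi_y\in\mathbb S$ and radii $h_i=h$.
- A **pull** is $z\mapsto\Phi(z+t\sum_ya_y(z)v_y)$, with centers outside $\mathcal O$ and radii $he_i/2\le h_i\le h$.

*Both belong to $\mathcal R_k$ when $|\mathcal C|\le k$.* To see this, write each as $\Phi(z+E(z))$, with $E$ defined on all of $\mathbb R^d$.

For a shake, $E=t\sum_ya_y\xi_y$ has Lipschitz constant at most $2t/h$. For a pull, take $E(z)=\sum_y\frac{ta_y(z)}{1+ta_y(z)}(v_y-z)$. Where center $i$ attains the maximum, the derivative of $E$ has norm at most
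$$t+\frac{2t}{h_i}(e_i+h_i)\le3t+\frac{4t}h.$$
So in both cases $E$ is $\frac14$-Lipschitz, and $\|E\|\le2t\le1/100$ on $\mathbb S$. By (3), the module is 2-Lipschitz.

By Lemma A.2, a shake satisfies
$$\mathbb E\,e_j'^2-e_j^2\le2t_j^2,\qquad\text{and}\qquad\mathbb E\,e_j'^2-e_j^2\le-t_j^2/8\quad\text{if }\mathcal C\subseteq\mathcal O.\tag{5}$$
The second bound uses that $\langle z_j,v_{y_j}\rangle\le-1/4$ in the cap of an opposite example. In the caps of a pull we have $\langle z_j,v_{y_j}\rangle\ge-3/4$, so Lemma A.1 gives
$$e_j'^2-e_j^2\le-t_je_j^2/10.\tag{6}$$
Both moves displace example $j$ by at most $3t_j$.

From now on, $\kappa=\min\{\kappa_0,1/400\}$.

### 3. Proving Theorem 1

We show that, from any $Z$ as above, some module in $\mathcal R_k$ has $U\le-2\Delta$. Take
$$h=\frac{\delta(Z)}{20s},\qquad t=\frac{\kappa\,\delta(Z)}s.$$
With sums over the examples $l$ whose label differs from $y_j$, define
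$$\pi_j=\sum_l\pi_{jl},\qquad p_j=\sum_l\frac{\pi_{jl}}{r_{jl}},\qquad q_j=\sum_l\frac{\pi_{jl}}{r_{jl}^2},\qquad q=\sum_{\mathcal N}\frac{\pi_{ij}}{r_{ij}^2}.$$
Then $\sum_j\pi_j=2$ and $\sum_jp_j\le2\sqrt q$. Since $\sum_{\mathcal N}\pi_{ij}r_{ij}^s\le n^2\delta(Z)^s$, Jensen's inequality for $x\mapsto x^{-2/s}$ gives
$$q\,\delta(Z)^2\ge n^{-4/s}.\tag{7}$$

If $j$ lies in the cap of $i$, then $|r_{jl}/r_{il}-1|\le1/(20s)$ for every $l$ of another class. Therefore
$$\pi_j,\ p_j,\ q_j\ \text{ are within a factor 2 of }\ \pi_i,\ p_i,\ q_i.\tag{8}$$

**The barrier term.** The second term of (4) is at most $\frac\lambda s\sum_{\mathcal N}\pi_{ij}\big((r_{ij}/R_{ij})^s-1\big)$.

For a shake, apply Lemma A.3 and the inequality $e^{x_2-x_1}-1\le2x_2-x_1/2$, valid for $x_1,x_2\in[0,1/2]$. The expected barrier term is at most
$$\lambda\sum_jt_j^2\,(\pi_j/2-q_j/8).\tag{9}$$

For a pull, $R_{ij}\ge(1-x)r_{ij}$ with $x=3(t_i+t_j)/r_{ij}\le1/(2s)$. Since $(1-x)^{-s}-1\le2sx$, the barrier term is at most
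$$6\lambda\sum_jt_jp_j.\tag{10}$$

**Choosing the centers.** Suppose at most $n$ numbers $G_i$ sum to at most $-g<0$. Those that are at most $-g/(2n)$ sum to at most $-g/2$. Let $\mathcal C$ index the $k$ smallest of these, or all of them if there are fewer than $k$. Then
$$G_i\le-\frac g{2n}\quad(i\in\mathcal C),\qquad\sum_{i\in\mathcal C}G_i\le-\frac{gk}{2n}.\tag{11}$$

In each case below, (5) and (9) bound $\mathbb EU$ by a sum $\sum_jt_j^2H_j$, or (6) and (10) bound $U$ by a sum $\sum_jt_jH_j$. We define $G_i$ so that, by (8), $H_j\le G_i$ for every $j$ in the cap of $i$. Then every moved example contributes a negative amount, and each center has $t_i=t$. It follows that $\mathbb EU\le-t^2gk/(2n)$.

*Case 1: $q>\lambda^{-3/2}$.* Use a shake, with
$$G_i=\frac2S+\lambda\pi_i-\frac{\lambda q_i}{16}\qquad(i\in\mathcal F).$$
Pairs at distance at most $2/5$ meet $\mathcal F$, so $\sum_{i\in\mathcal F}q_i\ge q-25/4$. Thus
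$$\sum_{i\in\mathcal F}G_i\le11-\frac{\lambda q}{16}\le-\frac{\lambda q}{32},$$
because $\lambda q>\lambda^{-1/2}$ and $\lambda_0$ is small. With $g=\lambda q/32$, (7) gives $t^2g\ge\kappa^2\lambda/(32s^2n^{4/s})$.

In the other two cases $q\le\lambda^{-3/2}$. Then (7) gives $t^2\ge\kappa^2\lambda^{3/2}/(s^2n^{4/s})$, so it suffices to obtain a constant $g$.

*Case 2: $q\le\lambda^{-3/2}$ and $\mathcal O$ is heavy.* Use a shake, with $G_i=-1/(8S)+\lambda\pi_i$ for $i\in\mathcal O$. These sum to at most $-1/64+2\lambda\le-1/128$.

*Case 3: $q\le\lambda^{-3/2}$ and $\mathcal O$ is not heavy.* Use a pull with radii $h_i=he_i/2$, so that $e_j\ge e_i/2$ in the cap of $i$. Put
$$G_i=-\frac{e_i^2}{40S}+12\lambda p_i\qquad(i\notin\mathcal O).$$
These sum to at most $-1/80+24\lambda^{1/4}\le-1/160$. By (11), each center has $e_i^2\ge D(Z)/8$, so its radius is positive.

In all cases some module in $\mathcal R_k$ has $U\le-2\Delta$, provided $c$ is a small enough multiple of $\lambda^{3/2}$.

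**Conclusion.** Each module of a $\Delta$-greedy run that does not stop it lowers $\Psi$ by at least $\Delta$. In particular, $\delta(Z_l)$ stays positive. Initially $\Psi\le\log2-\lambda\log\delta$. While $D>\varepsilon$, we have $\Psi>\log\varepsilon-\lambda\log2$. These two values differ by at most $\log\frac4{\delta\varepsilon}$, which proves the theorem. ∎

For later use, $\Psi(Z_l)\le\Psi(Z_0)$ and $D(Z_l)>\varepsilon$ together imply
$$\delta(Z_l)\ge n^{-2/s}\rho(Z_l)\ge n^{-2/s}\,\delta\,(\varepsilon/2)^{1/\lambda}.\tag{12}$$

### 4. Proving Theorem 2

We first show that if $Z$ is covered by $k$ sets of diameter at most $\delta(Z)/40$, then some module in $\mathcal R_k$ has $U\le-2c$.

Take $h_i=h=\delta(Z)/20$ and $t=\kappa\,\delta(Z)$. To shake or pull a set $I$ of examples, choose one center from $I$ in each covering set that meets $I$. Each covering set contains a single class, so $t_j\ge t/2$ for every $j\in I$. Taking $A_0$ large ensures that $2^s\ge n^2$ and $s\kappa^2\ge1024$.

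*Case 1: $\delta(Z)<\lambda^{3/4}$.* Shake $\mathcal F$. Moved examples have $e_j\ge2/5$, so there are at most $25S/4$ of them. By (5), the first term of $U$ has mean at most $13t^2$.

A pair with $r_{ij}\le4\delta(Z)\le2/5$ meets $\mathcal F$ and has $r_{ij}^{-2}-1\ge1/(32\delta(Z)^2)$. Lemma A.3 gives $\mathbb E(r_{ij}/R_{ij})^s\le e^{-s\kappa^2/512}$ for such a pair. The other pairs have total weight at most $n^24^{-s}\le2^{-s}$, and each has $\mathbb E(r_{ij}/R_{ij})^s\le e^{st^2/2}$. Hence
$$\mathbb E\sum_{\mathcal N}\pi_{ij}(r_{ij}/R_{ij})^s\le2e^{-s\kappa^2/512}\le e^{-s\kappa^2/1024}.$$
By Jensen's inequality,
$$\mathbb EU\le13\kappa^2\lambda^{3/2}-\frac{\kappa^2\lambda}{1024}\le-\frac{\kappa^2\lambda}{2048}.$$

*Case 2: $\delta(Z)\ge\lambda^{3/4}$ and $\mathcal O$ is heavy.* Shake $\mathcal O$. By (5), Lemma A.3, and Jensen's inequality,
$$\mathbb EU\le-\frac{t^2}{256}+\frac{\lambda t^2}2\le-\frac{t^2}{512}.$$

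*Case 3: $\delta(Z)\ge\lambda^{3/4}$ and $\mathcal O$ is not heavy.* Pull the complement of $\mathcal O$. By (6), the first term of $U$ is at most $-t/40$. Since $R_{ij}\ge(1-6\kappa)r_{ij}$, the second is at most $12\lambda\kappa\le12\lambda^{1/4}t$. Hence $U\le-t/80$.

In Cases 2 and 3 we have $t\ge\kappa\lambda^{3/4}$, so the claim holds for a suitable $c$.

Now put $T_0=c^{-1}\log\frac4{\delta\varepsilon}$ and $r_0=(\delta\varepsilon/4)^A$. Since $\delta\varepsilon/4\le1/2$, we can choose $A$, depending only on $\lambda$, so that
$$2^{T_0+1}r_0\le\delta\,(\varepsilon/2)^{1/\lambda}/80.\tag{13}$$

We show by induction that $\Psi(Z_l)\le\Psi(Z_0)-lc$ as long as the run has not stopped. If this holds at step $l$, then $l\le T_0$, as in the proof of Theorem 1. Since $\mathcal M\subseteq\mathcal L$, the configuration $Z_l$ is covered by $k$ sets of diameter at most $2^lr_0$. By (12), (13), and $n^{2/s}\le2$, this diameter is at most $\delta(Z_l)/40$. The claim applies, so the next module either stops the run or lowers $\Psi$ by $c$. The run therefore has at most $T_0+1$ modules. ∎

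### 5. Proving the Comparisons

**Corollary 3.** Fix a simplex attaining $D(Z)$, and define $e_i$ as before.

(a) With bias $b$, all scores of the other network lie in $[b-\|W\|,b+\|W\|]$. On $Z$, use weights $\|W\|v_+$ and the same bias. The score of example $i$ is then within $\|W\|e_i^2/2$ of the endpoint that is best for its class. Averaging gives the bound.

(b) Let $f(x)=\log(1+(C-1)e^{-Cx/(C-1)})$, which is convex and decreasing. By convexity of the exponential, logits $o$ with mean $\bar o$ have cross-entropy at least $f(o_y-\bar o)$.

Let $w_y$ be the rows of $W$ and $\bar w$ their mean. In the average of $o_y-\bar o$ over balanced classes the biases cancel. That average is therefore at most
$$\frac1C\sum_y\|w_y-\bar w\|\le a:=\|W\|_F/\sqrt C.$$
By Jensen's inequality, the other network has loss at least $f(a)$.

The weights $av_y$ with zero bias attain $f(a)$ on the simplex. Cross-entropy is 2-Lipschitz in the maximum norm of the logits, so their loss on $Z$ is at most $f(a)+2a\sqrt\varepsilon$.

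(c) Every $e_i$ is at most $1/3$. Distances within a class are at most $2/3$, and distances between classes exceed $\sqrt2-2/3>2/3$. ∎

**Proposition 4.** (a) Put $\Gamma=2nd/(\delta\varepsilon)$. Before the run stops, (12) and the bound $e_i^2\ge D(Z)/8$ of Case 3 show that $\delta(Z_l)$, $S$, $\Delta$, and all radii in Appendix 3 are at least $\Gamma^{-O(1)}$. The parameters of the constructed module are therefore at most $\Gamma^{O(1)}$ in magnitude. That module also has $R_{ij}\ge r_{ij}/2$.

Rounding each parameter by at most $\Gamma^{-A'}$ thus changes the features, and then $U$, by at most $\Gamma^{O(1)-A'}$. This is below $\Delta/2$ for a large constant $A'$. So each greedy step still lowers $\Psi$ by $\Delta/2$.

(b) A module is specified by at most $k(2d+2)B$ bits, including its pooling groups. By Sauer's lemma, an affine output module realizes at most $(n+1)^{d+1}$ labelings of a given configuration. Networks with at most $n/(8k(d+1)B)$ modules therefore realize at most $2^{n/4}\cdot2^{n/4}$ labelings. ∎

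**Corollary 5.** Fix a network as in the definition of $R^\star$. If it classifies two examples with labels $y\ne y'$ at margin $\gamma$, their features satisfy $\langle w_y-w_{y'},z-z'\rangle\ge2\gamma$. So $\|z-z'\|\ge\gamma$, and the two inputs are at least $\delta$ apart. Discarding this network's margin errors is thus admissible, and the expected fraction that we discard is at most $R^\star$.

The depth bound follows from Theorem 2. By (13), the trained network maps each of the $m$ cells to a set of diameter at most $1/10$.

Call a retained example *good* if its final feature is within $1/2$ of its vertex. At most $4\varepsilon n$ retained examples are not good. Since $1/2+1/10<\sqrt2/2$, a good example's label is predicted on its entire cell.

Every test error therefore lies in a (cell, label) pair containing no good example. These pairs have total empirical mass at most $4\varepsilon$ plus the discarded fraction. The expected total variation distance between the true and empirical distributions on $Cm$ pairs is at most $\frac12\sqrt{Cm/n}$. ∎

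**The number of random draws.** Every shake has $R_{ij}\le2r_{ij}$, so $U\ge-2$. If $\mathbb EU\le-2\Delta$, then $\Pr(U\le-\Delta)\ge\Delta/2$. The same holds with $c$ in place of $\Delta$.

### 6. Proving Theorem 6 and Proposition 7

**Theorem 6.** Let $p\ge3$ be odd and $\ell=1/40$. Place examples on a great circle, at signed arc positions $\pm j\ell/p$ for $0\le j\le p$, as follows.

- Position $0$ holds four examples labeled $-1$.
- Each of the positions $\pm\ell$ holds two examples labeled $+1$.
- For $0<j<p$, position $j\ell/p$ holds one example labeled $(-1)^j$, and position $-j\ell/p$ holds one with the opposite label.

Then $n=2p+6$ and $\delta(Z_0)\ge1/(40n)$. On either arm, let $F_j$ be the sum of the labels at indices $j,\dots,p$. Then $F_1=2$, and $F_j\in\{1,2,3\}$ for $1\le j\le p$.

Minimizing $D$ amounts to maximizing $H=\sum_iy_i\langle v,M(z_i)\rangle$ over $M\in\mathcal L$ and $v\in\mathbb S$. Let $\varphi_j=\arcsin\langle v,M(z)\rangle$ for the point $z$ of index $j$ on an arm. The value $\varphi_0$ is shared by the two arms. Summation by parts gives
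$$H=\sum_{\text{arms}}\sum_{j=1}^pF_j(\sin\varphi_j-\sin\varphi_{j-1}).$$

A self-map of $\mathbb S$ is 2-Lipschitz for Euclidean distance if and only if it is 2-Lipschitz for arc length. Hence $|\varphi_j-\varphi_{j-1}|\le2\ell/p$.

Conversely, take any real numbers satisfying these constraints. By McShane's theorem they extend to a function $\varphi$ on $\mathbb S$ that is 2-Lipschitz for arc length. For a unit vector $v'\perp v$, the map $z\mapsto v\sin\varphi(z)+v'\cos\varphi(z)$ is in $\mathcal L$. So the numbers $\varphi_j$ of an optimal pair $(M,v)$ maximize $H$ subject to these constraints alone.

The choice $\varphi_j=2j\ell/p$ gives $H\ge2\sin2\ell\ge3.9\ell$. At the optimum we also have $H\le12\ell(\cos\varphi_0+2\ell)$. Therefore $\cos\varphi_0\ge0.275>8\ell$.

Now raise $\varphi_j,\dots,\varphi_p$ together on one arm. The derivative of $H$ is
$$F_j\cos\varphi_j+\sum_{l>j}F_l(\cos\varphi_l-\cos\varphi_{l-1})\ge(\cos\varphi_0-2\ell)-6\ell>0.$$
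So every increment is at its upper limit, and $\varphi_j=\varphi_0+2j\ell/p$ on both arms.

Let $o$ be the image of position $0$. Both points of index $j$ are mapped to within arc distance $2j\ell/p$ of $o$, and both images are closer to $v$ than $o$ is by exactly that amount. Since $\cos\varphi_0>0$, the shortest arc from $o$ to $v$ is unique. The two images lie at the same place on it, so they coincide. This merges $p-1=n/2-4$ pairs with opposite labels. ∎

**Proposition 7.** If $D(Z)\le1/(4n)$, then every $e_i\le1/2$, so $\delta(Z)>1/4$. A module in $\mathcal L$ at most doubles $\delta$. Hence $D>\varepsilon$ for all configurations reachable in $l$ steps, as long as $2^l\delta(Z_0)\le1/4$.

Suppose a $\tau$-greedy run has reached such a configuration. The identity cannot be within $\tau$ of optimal there, since otherwise the run could stay there forever. So some module lowers $P$ by more than $\tau$. If the next step is also in the above range, the infimum over modules is at least $P_0$, and we can choose this module to be within $\tau$ of optimal.

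Repeating this gives $\lfloor\log_2\frac1{4\delta(Z_0)}\rfloor\ge\log_2\frac1{8\delta(Z_0)}$ steps. Each lowers $P$ by more than $\tau$, and the final value is at least $P_0$. ∎
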